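# The Price of Curvature in Parametric Algorithms for Rank-Two Reverse Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Kuno and Yamamoto for a linear program with a rank-two reverse convex constraint pivots along a convex curve in a plane of right-hand sides. We ask how many cells of the value function this curve can visit if no straight line meets more than $S$ cells. For a product constraint, the number of visits is at most $qL(S+1)^{\log_2L+O(1)}$ when the edges of the cells have $q$ slopes and the edges and the threshold have $L$-bit descriptions. For $S,L,q\le K$ the worst case is $K^{(1+o(1))\log_2K}$, and three slopes suffice to attain it. With arbitrary slopes the bound is $2^{O(S+e)}$, where $e$ is the number of sides of the parameter domain. Hence nondegenerate rational problems with a product constraint can be solved exactly in $2^{O(S+e)}$ times polynomial time. Under the exponential time hypothesis, no algorithm reduces this factor to $2^{o(S)}$, even when $e=4$. We also bound the expected number of visits for a random threshold.

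**Key words:** Global optimization, reverse convex program, parametric simplex algorithm, stabbing number, exponential time hypothesis.

## 1. Introduction

This paper studies the length of pivot paths for the problem

$$\text{maximize}\{\,c^Tx \mid x\in X,\ g(\zeta_1,\zeta_2)\le0\,\},\qquad \zeta_i=d_i^Tx+d_{i0}, \tag{1.1}$$

where $X$ is a polytope and $g$ is continuous, quasiconcave and nondecreasing. The principal example is

$$\text{maximize}\{\,c^Tx \mid x\in X,\ \zeta_1\zeta_2\le\tau\,\}, \tag{1.2}$$

where $\tau>0$ and both factors are nonnegative on $X$.

Kuno and Yamamoto [7] treat $\zeta=(\zeta_1,\zeta_2)$ as a right-hand side. The optimal bases divide the $\zeta$-plane into polygons, and their algorithm moves through these polygons along the curve $g(\zeta)=0$. An ordinary parametric simplex algorithm moves along a line. This suggests a question: *if all straight paths are short, how long can the curved path be, and how hard can the problem be?*

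Straight paths can be exponentially long [10], even for network flows [14], and linear multiplicative programming is NP-hard [9]. These results do not separate the effect of curvature from that of long straight paths. The recent paper [11] bounds the number of regions for structured multiparametric programs, and Eppstein [4] shows that every plane graph can be drawn so that a given smooth, non-straight convex curve crosses all faces. Neither addresses our comparison.

The closest result we know is due to Chazelle, Edelsbrunner and Guibas [3] (see also [8]). Every convex subdivision of the plane into $\nu$ regions has a line meeting $\Omega(\log\nu/\log\log\nu)$ of them, and this order is best possible. Suppose that lines meet at most $S$ polygons and that the parameter domain has $e$ sides. Their theorem then bounds the curved path by $(S+e)^{O(S+e)}$. We prove the following.

- **Few slopes.** For (1.2) with $q$ slopes and precision $L$, the path has length at most $qL(S+1)^{\log_2L+O(1)}$. This applies with $q\le4$ to minimum-cost flows with a constraint on the product of two arc flows. When $S$ and $L$ have a common bound, the exponent is asymptotically sharp already for $q=3$.
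- **Arbitrary slopes.** Every convex path has length less than $S\,2^{S+e+1}$. For nondegenerate rational instances of (1.2) with $e=4$, following the curve is optimal among *all* algorithms, up to the constant in the exponent, under the exponential time hypothesis (ETH).
- **Random threshold.** Let $\tau$ be uniform on an interval of relative width $\beta\le1$, and let $\zeta_1>0$ vary by a factor $R$ over $X$. Then the expected length is $O(S(1+\beta^{-1/2}\log R))$, and the exponent $1/2$ cannot be lowered.

Section 2 defines the quantities involved. Sections 3, 4 and 5 treat the three cases in turn.

## 2. Cells and Paths

Let $X=\{x\in R^n\mid Ax=b,\ x\ge0\}$, where $A$ has full row rank $m$. Let $Z$ be the image of $X$ in the $\zeta$-plane. We assume that $Z$ is two-dimensional and has $e$ sides. For $\zeta\in Z$, let $\varphi(\zeta)$ be the optimal value of

$$(\mathrm P(\zeta)):\quad \text{maximize}\{\,c^Tx\mid x\in X,\ d_i^Tx+d_{i0}=\zeta_i,\ i=1,2\,\}.$$

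The function $\varphi$ is concave and piecewise affine. Its maximal two-dimensional domains of affinity are convex polygons, called *cells*. We use the following quantities.

- $S$ is the largest number of cells whose interiors meet one line.
- $q$ is the number of slopes, $\infty$ included, of the edges of cells.
- $N(\Gamma)$ is the length of the list of cells whose interiors a curve $\Gamma$ passes through, in order, with consecutive equal entries merged.

We write $\Gamma_\tau=\{(t,\tau/t)\mid t>0\}$.

An instance is *nondegenerate* if $(\mathrm P(\zeta))$ has a primal and dual nondegenerate optimal basis whenever $\zeta$ is interior to a cell. The dual solution of such a basis is optimal on the whole cell. By complementary slackness, the cell is exactly the region where that basis is feasible. The cells are then the polygons of [7], and $S$ and $N$ count bases. Our upper bounds on $N$ do not require nondegeneracy.

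For rational data, the *precision* is the least integer $L\ge2$ with two properties: every edge lies on a line with integer coefficients of absolute value at most $2^L$, and $\tau$ is a quotient of two such integers. By Cramer's rule, $L$ is polynomial in the input size.

Call $t$ a *crossing* if $(t,\tau/t)$ lies on an edge. A crossing is a root of a nonzero integer polynomial of degree at most two and height at most $2^{2L}$. The standard root bounds give

$$2^{-2L-1}\le t\le2^{2L+1},\qquad |t-t'|\ge\gamma=2^{-O(L)} \tag{2.1}$$

for distinct crossings $t,t'$.

The next lemma is essentially the method of [7], without its rules for skipping crossings.

**Lemma 2.1.** *A nondegenerate rational instance of (1.2) can be solved exactly in $N(\Gamma_\tau)+e$ times polynomial time.*

*Proof:* Maximize $c^Tx$ over $X$, and stop if the solution is feasible. Otherwise any feasible point can be moved toward this solution, without loss in value, until its image reaches $\Gamma_\tau$. So it suffices to maximize $\varphi$ over $\Gamma_\tau\cap Z$.

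The polygon $Z$ is found with $O(e)$ linear programs, and $\Gamma_\tau\cap Z$ has at most $e+1$ components. A component that is a single point is a vertex of $Z$ or a point of tangency. It is therefore rational, and we evaluate $\varphi$ there directly.

On an arc, solve $(\mathrm P(\zeta))$ at a rational point of $\Gamma_\tau$ less than $\gamma$ beyond the current crossing. The optimal basis gives the next cell and its affine function. Solving quadratic equations gives the point where the curve leaves this cell and the maximum of $\varphi$ up to that point. There are at most $N(\Gamma_\tau)+e+1$ such steps. □

**Lemma 2.2.** *If $A,d_1,d_2$ are integral and all subdeterminants of the matrix with rows $A,d_1^T,d_2^T$ have absolute value at most $\Delta$, then $q\le2\Delta(\Delta+1)$.*

*Proof:* An edge of a cell is the projection of an edge of the polytope $\{(\zeta,c^Tx)\mid x\in X\}$. It is therefore parallel to $(d_1^Ty,d_2^Ty)$ for an edge direction $y$ of $X$. We may take for $y$ the vector of signed maximal minors of some $m+1$ columns of $A$, padded with zeros. Then each $d_i^Ty$ is a subdeterminant, up to sign. The nonzero vectors of $\{-\Delta,\dots,\Delta\}^2$ have at most $2\Delta(\Delta+1)$ slopes. □

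In particular, $q\le4$ for a minimum-cost flow problem in which $d_1,d_2$ select two arcs, whatever the costs and capacities.

## 3. How Long the Path Is When the Slopes Are Few

### 3.1. The upper bound

A cell with few slopes cannot be thin along a generic direction. A chord of a short arc therefore detects every cell that contains a sufficiently long piece of that arc. We first work out the combinatorial consequence.

**Lemma 3.1.** *Let a subinterval of $[0,1]$ be divided into pieces of length at least $2^{-\Lambda}$, where $\Lambda\ge1$. Suppose that every subinterval of length $w$ contains at most $S\ge1$ pieces longer than $2w^2$. Then there are at most $36(S+1)^{\lceil\log_2\Lambda\rceil+3}$ pieces.*

*Proof:* Put $M=S+1$, $k=\lceil\log_2\Lambda\rceil$ and $\rho_i=(2M)^{-2^i}/(18M^2)$. Then

$$\rho_0=1/(36M^3),\qquad \rho_{i+1}=2(3M\rho_i)^2,\qquad \rho_k<2^{-\Lambda}.$$

An *$i$-run* is a possibly empty sequence of consecutive pieces, each of length at most $\rho_i$. We show by downward induction that every $i$-run has total length at most $2M\rho_i$ and fewer than $M^{k-i}$ pieces. For $i=k$ all runs are empty.

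Let $i<k$, and consider first an $i$-run of total length at most $3M\rho_i$. It has at most $S$ pieces longer than $\rho_{i+1}$, and its other pieces form at most $M$ runs of index $i+1$. Its length is therefore at most

$$S\rho_i+2M^2\rho_{i+1}=S\rho_i+36M^4\rho_i^2<2M\rho_i .$$

It has at most $S+M(M^{k-i-1}-1)=M^{k-i}-1$ pieces.

A longer $i$-run would have an initial part of length in $(2M\rho_i,3M\rho_i]$, which we have just excluded. This completes the induction.

Finally, fewer than $36M^3$ pieces are longer than $\rho_0$, and they separate at most $36M^3$ runs of index $0$. □

**Theorem 3.2.** *For every rational instance of (1.2),*

$$N(\Gamma_\tau)\le qL\,(S+1)^{\log_2L+O(1)},$$

*where the implied constant is absolute.*

*Proof:* Call $t$ *critical* if $t=0$ or if the tangent to $\Gamma_\tau$ at $t$ is parallel to an edge. There are at most $q+1$ critical values.

Consider the maximal dyadic intervals $J$ whose distance from all critical values is at least $4|J|$. There are $O(q)$ of each length. Hence the range in (2.1) is covered by $O(qL)$ such intervals together with $O(q)$ intervals shorter than $\gamma$. Each of the latter contributes at most two entries to the list.

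Fix one of the former, $J=[t_0,t_0+\eta]$. Substitute $t=t_0+\eta s$ and rescale the ordinate. Since $\eta\le t_0/4$, we can arrange that $\Gamma_\tau$ is the graph of a function $f$ with $1\le f''\le8$ on $[-1,2]$. This interval contains no critical value, so no edge has its slope in

$$[f'(0)-1,\ f'(1)+1]. \tag{3.1}$$

Suppose that a cell contains the points $p,p'$ of the graph over $a<b$ in $[0,1]$. Let $\Pi$ be the parallelogram with diagonal $pp'$ whose sides have the two extreme slopes in (3.1). A linear form that is constant on an edge has the same sign on $(1,f'(0)-1)$ and $(1,f'(1)+1)$. Its values on $\Pi$ thus lie between its values at $p$ and $p'$. It follows that the cell contains $\Pi$. The same argument applies to $Z$.

The interior of $\Pi$ contains the open arc from $p$ to $p'$. It also contains the open vertical segment of half-length $(b-a)/2$ centered at $(p+p')/2$. Consequently the cells divide a subinterval of $[0,1]$ into pieces, with at most one piece for each cell. By (2.1), all pieces except the first and last have length at least $2^{-\Lambda}$, with $\Lambda=O(L)$.

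Now take a subinterval $W\subseteq[0,1]$ of length $w$. Because $f''\le8$, the chord over $W$ lies at most $w^2$ above the graph. If a piece $[a,b]\subseteq W$ has length greater than $2w^2$, this chord passes through the vertical segment just described, and hence through the interior of the cell. So $W$ contains at most $S$ such pieces.

By Lemma 3.1, $J$ contributes at most $(S+1)^{\log_2L+O(1)}$ entries. Summing over the intervals proves the theorem. □

Together with Lemmas 2.1 and 2.2, this shows that nondegenerate flow problems with a product constraint on two arcs are solvable in quasi-polynomial time whenever $S$ is polynomial.

### 3.2. Three slopes attain the bound

Low stabbing numbers are obtained in [3, 8] by nesting very small clusters. We use that idea, but the clusters must now lie on the curve and be joined by a concave function with only three slopes.

**Theorem 3.3.** *For all integers $B\ge2$ and $k\ge1$ there is a rational instance of (1.2), with three variables in inequality form, such that*

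$$q=3,\qquad S=O(kB),\qquad L=O(2^k\log B),\qquad N(\Gamma_1)\ge B^k .$$

*Proof:* Define

$$\lambda_1(\zeta)=-\zeta_1,\quad \lambda_2(\zeta)=-\zeta_2,\quad \lambda_3(\zeta)=\zeta_1+\zeta_2,\qquad \|\zeta\|=\max_i|\lambda_i(\zeta)|=\tfrac12\sum_i|\lambda_i(\zeta)|.$$

The balls of this norm are hexagons. Their sides, and the creases of the norm itself, have slopes $0,\infty,-1$.

*Sites.* Put $r_0=1/2$, $\delta_j=r_{j-1}/(2B)$ and $r_j=\delta_j^2/144$. The only site of level $0$ is $(1,1)$. A site $(t,1/t)$ of level $j-1$ has $B$ children of level $j$, namely the points of $\Gamma_1$ with abscissae $t+\delta_j,\dots,t+B\delta_j$. All abscissae lie in $[1,3/2]$, and those of level $j\ge1$ are at least $\delta_j$ apart.

For a site $P$ of level $j$, write $r=r_j$ and define

$$U_P=\{\zeta\mid\|\zeta-P\|<6r\},\qquad T_P=\{\zeta\mid\lambda_i(\zeta-P)\le r,\ i=1,2,3\}.$$

The balls $U_P$ of one level are disjoint. A child $P'$ satisfies $\|P'-P\|\le r/2$, so $U_{P'}\subseteq T_P$.

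Let $v_i$ be the vertex of the triangle $T_P$ with $\lambda_i(v_i-P)=-2r$. Direct calculation gives

$$\|\zeta-v_i\|=2r+\lambda_i(\zeta-P)\qquad(\zeta\in T_P), \tag{3.2}$$

$$G_P(\zeta):=\sum_i\|\zeta-v_i\|=\sum_i\Big(|\lambda_i(\zeta-P)-r|+\tfrac12|\lambda_i(\zeta-P)+2r|\Big). \tag{3.3}$$

*The function.* Put $\omega=1/(4B)$. We construct convex functions $F_j$ such that

$$F_j-\omega^jG_P\ \text{ is convex on }U_P\text{ for every site }P\text{ of level }j. \tag{3.4}$$

Start with $F_0=G_{(1,1)}$. For each site $P$ of level $j$, each child $P'$, each $i$, and each $\theta\in\{r_{j+1},-2r_{j+1}\}$, add to $F_j$ the function

$$2\omega^{j+1}\max\{0,\ \rho-\|\zeta-v_i\|\},\qquad \rho=2r_j+\lambda_i(P'-P)+\theta . \tag{3.5}$$

Call the result $F_{j+1}$. Since $0<\rho<3r_j$, the function (3.5) is supported in a compact subset of $U_P$. Each $v_i$ occurs in $2B$ terms, and $4B\omega^{j+1}=\omega^j$. Hence on $U_P$ we have

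$$F_{j+1}=(F_j-\omega^jG_P)+2\omega^{j+1}\sum_{P',i,\theta}\max\{\|\zeta-v_i\|,\rho\}.$$

Every term is convex. Convexity is a local property, so $F_{j+1}$ is convex.

By (3.2), the six terms of a child $P'$ add up on $U_{P'}$ to an affine function plus

$$\omega^{j+1}\sum_i\big(|\lambda_i(\zeta-P')-r_{j+1}|+|\lambda_i(\zeta-P')+2r_{j+1}|\big).$$

Comparison with (3.3) proves (3.4) for $j+1$.

Take $Z=[1/2,2]^2$ and maximize $z$ subject to $\zeta\in Z$ and $-z_0\le z\le-F_k(\zeta)$, with $z_0$ large. Then $\varphi=-F_k$ and $q=3$.

*The curve.* By (3.3) and (3.4), $F_k$ has a vertical crease across $U_P$ at abscissa $t-r_k$, for each of the $B^k$ sites $P=(t,1/t)$ of level $k$. The curve crosses this crease inside $U_P$. Thus $N(\Gamma_1)\ge B^k$.

*The lines.* Suppose that a line meets three balls of level $j\ge1$, with abscissae $t_1<t_2<t_3$. Its slope has absolute value at most $2$, so its ordinate at $t_i$ is within $18r_j$ of $1/t_i$. Taking the second divided difference of these errors gives

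$$\frac8{27}\le\frac1{t_1t_2t_3}\le\frac{36r_j}{\delta_j^2}=\frac14,$$

a contradiction. So a line meets at most two balls of each level.

The creases added at a site $P$ lie inside $U_P$, on $6B$ hexagons and six lines. A line in general position therefore crosses at most $6+2k(12B+6)$ creases. Any line can be put in general position without losing the cell interiors that it meets. Hence $S=O(kB)$.

*The precision.* The number $1/r_k$ is an integer with $O(2^k\log B)$ bits. All abscissae of sites and all $r_j$ are multiples of $r_k$, and the equation of a crease involves at most two sites. Hence $L=O(2^k\log B)$. □

**Corollary 3.4.** *The maximum of $N(\Gamma_\tau)$ over rational instances of (1.2) with $S,L,q\le K$ is $K^{(1+o(1))\log_2K}$ as $K\to\infty$. The same holds under the restriction $q\le3$.*

*Proof:* The upper bound is Theorem 3.2. For the lower bound, apply Theorem 3.3 with $B=\lfloor K/(\log_2K)^2\rfloor$ and $k=\lfloor\log_2B\rfloor$. □

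**Remark.** The program in Theorem 3.3 has one inequality for each affine piece of $F_k$. We do not claim that it is small, or that it is a network problem.

## 4. How Long the Path Is in General

### 4.1. A single-exponential bound

The next theorem applies to every convex boundary arc in (1.1). By monotonicity, such an arc is a graph after a rotation through $45^\circ$. The random deletion in the proof is the standard argument for Hansel's lemma on covering a complete graph by bipartite graphs [5].

**Theorem 4.1.** *If $\Gamma$ is the graph of a convex function, then $N(\Gamma)<S\,2^{S+e+1}$.*

*Proof:* For each entry of the list, choose a point of $\Gamma$ interior to that cell. After a small perturbation, these points lie on a strictly convex graph. The list has no subsequence $C,C',C,C'$ with $C\ne C'$, since two chords would then cross in the interior of both cells. It is thus a Davenport–Schinzel sequence of order two, and $N(\Gamma)\le2\nu-1$, where $\nu$ is the number of distinct cells in it.

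Keep one point $p_i$ from each of these cells $C_i$, numbered from left to right. Let $\ell_i$ support the graph at $p_i$. For $i<j$, the point $v_{ij}=\ell_i\cap\ell_j$ lies to the right of $p_i$ and to the left of $p_j$.

Divide the exterior of $Z$ into $e$ convex parts, using rays from an interior point of $Z$ through its vertices. Call these parts and the cells *regions*. A line meets the interiors of at most $S+e$ regions. After another small perturbation, every $v_{ij}$ is interior to a region.

For a region $Q$, let $A_Q$ be the set of indices $i$ such that $Q\ne C_i$ and $\ell_i$ meets $\operatorname{int}Q$ to the right of $p_i$. Define $B_Q$ in the same way for the left. These two sets are disjoint, since $\operatorname{int}Q$ is convex and does not contain $p_i$.

Independently for each $Q$, delete either $A_Q$ or $B_Q$, each with probability $1/2$. Every index survives with probability at least $2^{1-S-e}$. Some outcome therefore leaves a set $I$ with $|I|\ge\nu\,2^{1-S-e}$.

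If $i<j$ both survive, the region containing $v_{ij}$ must be $C_i$ or $C_j$. So $\ell_j$ meets $\operatorname{int}C_i$, or $\ell_i$ meets $\operatorname{int}C_j$. Each $\ell_i$ meets the interiors of at most $S-1$ cells other than $C_i$. Hence $\binom{|I|}2\le(S-1)|I|$, that is, $|I|\le2S-1$. We obtain $\nu\le(2S-1)2^{S+e-1}$, and the theorem follows. □

### 4.2. A hard family with short straight paths

Repeated folding gives small linear descriptions of fine polygons [2]. Versions for the parabola appear in [1, 13]. We add two *escape* inequalities at each step, which switch off the folding away from the curve.

Take a 3-CNF formula with $h$ clauses and with variables indexed by $0,\dots,k-2$, where $k\ge4$. For now the parameters are $(u_0,v_0)\in[-1,1]\times[-1,2]$, and we write $\delta=v_0-u_0^2$. The variables are $r_0,\dots,r_{k-1}$ and $p$. Define the affine expressions

$$u_{j+1}=2r_j-1,\qquad v_{j+1}=4v_j-4r_j+1 .$$

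Associate $r_i+u_i$ with the positive literal of variable $i$, and $r_i-u_i$ with the negative literal. Let $\psi_l$ be the sum of these expressions over the literals of clause $l$. With $\gamma_l=2^{-k}l/h$ and $\epsilon=8^{-k-1}$, consider

$$\left|\begin{array}{ll}\text{maximize}& v_k-1-\epsilon p\\ \text{subject to}& r_j\ge\max\{u_j,\ -u_j,\ (v_j-2)/4,\ (-v_j-2)/4\},\quad 0\le j<k,\\ & p\ge r_{k-1},\qquad p\ge\gamma_l-\psi_l,\quad 1\le l\le h.\end{array}\right. \tag{4.1}$$

The *greedy solution* makes $r_0,\dots,r_{k-1},p$ as small as possible, in this order. Step $j$ is an *escape* if one of the last two terms attains the maximum. Otherwise it is a *fold*.

**Lemma 4.2.** *The greedy solution has the following properties.*

*(i) After an escape at step $j$, the same term is the only maximizer at every step $i>j$, and $r_i\ge5/4$.*

*(ii) If the first $j\ge1$ steps are folds, then $|u_j|\le1$, $v_j-u_j^2=4^j\delta$ and $|\delta|\le7\cdot4^{1-j}$.*

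*(iii) If $|\delta|<4^{1-k}$, then all steps are folds.*

*Proof:* At an escape, $w=|v_j|\ge2$ and $u_{j+1}=w/2-2\ge-1$. The same term at the next step equals $(3w+1)/4$ if $v_j>0$, and $(5w-5)/4$ if $v_j<0$. In both cases it is at least $5/4$ and exceeds $|u_{j+1}|$. This gives (i) by induction.

A fold sends $u$ to $2|u|-1$ and multiplies $v-u^2$ by $4$. It requires $|v|\le4|u|+2\le6$, and hence $|v-u^2|\le7$. This gives (ii). Under the hypothesis of (iii), induction shows that $|v_j|<2$ for all $j<k$, so the escape terms are negative. □

**Lemma 4.3.** *The greedy solution is the unique optimal solution of (4.1). The family is nondegenerate, and $S\le20k+40h+2$.*

*Proof:* Suppose that the greedy solution begins with exactly $j$ folds, $r_i=\sigma_iu_i$ with $\sigma_i=\pm1$. For an arbitrary solution, let $s_i$ be the slack in the inequality used by the greedy solution at step $i$.

Put $t_j=0$, $t_i=\sigma_i(1+t_{i+1})/2$ and $\ell_i=v_i-2t_iu_i+t_i^2$. Expansion gives $\ell_{i+1}=4\ell_i-4(1+t_{i+1})s_i$ for $i<j$. Therefore

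$$v_j=4^j\ell_0-\sum_{i<j}4^{j-i}(1+t_{i+1})s_i . \tag{4.2}$$

Since $1-|t_i|\ge2^{i-j}$, every coefficient in this sum is at least $4$. At an escape step, $v_{i+1}=(4\mp1)v_i+3-4s_i$. Hence $v_k$ is an affine function of the parameters minus $\sum_{i<k}a_is_i$, with all $a_i\ge4$.

By induction, the coefficient of any slack in $u_i$ or $v_i$ has absolute value at most $8^i-1$, and in $r_i$ at most $8^i$. Write $p$ as its greedy lower bound plus a slack $s$. The term $\epsilon p$ then changes each $a_i$ by less than $1$. So all of $s_0,\dots,s_{k-1},s$ have strictly negative coefficients in the objective. This proves optimality, uniqueness and dual nondegeneracy.

Next we check that no tie holds on an open set. During the folds, $u_i$ is a nonconstant function of $u_0$ alone, whereas $v_i$ depends on $v_0$. After an escape there are no ties for the $r_i$. On each piece, $r_{k-1}$ and the $\psi_l$ have constant terms that are multiples of $1/4$, whereas $0,\gamma_1,\dots,\gamma_h$ are distinct modulo $1/4$. Thus the family is nondegenerate, and its cells correspond to the patterns of tight inequalities.

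It remains to count the patterns along a line. For $j\ge1$, the signs of $j$ folds determine an interval for $u_0$ in the dyadic grid of mesh $2^{1-j}$. By Lemma 4.2, the cell lies in the strip $|\delta|\le7\cdot4^{1-j}$.

On a nonvertical line, $\delta$ has the form $\text{const}-(u_0-a)^2$. So the line meets the strip over at most two intervals, each of length at most $\sqrt{14}\cdot2^{1-j}$. These meet at most ten grid intervals, and a vertical line meets at most one. Allowing for the sign of the escape, a line meets at most $20$ patterns of $r$ with exactly $j\ge1$ folds. It meets at most two patterns with no fold.

If $j\le k-2$, then $r_{k-1}\ge5/4>\gamma_l-\psi_l$, so the choice for $p$ is fixed. The at most $40$ remaining patterns split into at most $h+1$ cells each. □

**Lemma 4.4.** *Problem (4.1) has a nonnegative value at some parameter with $\delta\le0$ if and only if the formula is satisfiable.*

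*Proof:* Suppose that $\delta\le0$ and the value is nonnegative. Let $\bar u_0=u_0$ and $\bar u_{i+1}=2|\bar u_i|-1$. Choose signs with $\sigma_i\bar u_i=|\bar u_i|$, and put $s_i=r_i-\sigma_iu_i\ge0$.

The identity (4.2) holds with $j=k$ for any signs. Evaluating it at $s=0$ gives $4^k\ell_0=4^k\delta+\bar u_k^2\le1$. Since $p\ge0$, a nonnegative value forces $s=0$ and $p=0$. Thus $r_i=|u_i|$ and $\psi_l\ge\gamma_l>0$ for all $l$. Declaring variable $i$ true when $u_i>0$ satisfies every clause.

Conversely, encode a satisfying assignment by signs $\sigma_i$. Put $u_{k-1}=0$, $u_i=\sigma_i(1+u_{i+1})/2$ and $v_0=u_0^2$. By Lemma 4.2(iii), the greedy solution consists of folds. It has $r_{k-1}=0$, $v_k=1$ and $|u_i|\ge2^{1-k}$ for $i\le k-2$. Hence $\psi_l>\gamma_l$ for all $l$, so $p=0$ and the value is $0$. □

To obtain an instance of (1.2), apply the projective transformation

$$\zeta_1=\frac1{u_0+4},\qquad \zeta_2=\frac{v_0+8u_0+16}{u_0+4}.$$

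It maps lines to lines, and the parameter rectangle to a quadrilateral in the positive quadrant. Moreover,

$$\zeta_1u_0=1-4\zeta_1,\qquad \zeta_1v_0=\zeta_2+16\zeta_1-8,\qquad \zeta_1\zeta_2-1=\zeta_1^2\,\delta. \tag{4.3}$$

Multiply the objective and all constraints, including those of the rectangle, by $\zeta_1$. Take $\zeta_1,\zeta_2,\zeta_1r_j,\zeta_1p$ as the variables. By (4.3), the result is a linear program with the same optimal bases and the same sign of the optimal value, and $\delta\le0$ becomes $\zeta_1\zeta_2\le1$. Finally, add upper bounds of size $2^{O(k)}$ that are never tight at a greedy solution, and add slack variables.

### 4.3. Following the curve is optimal

Under ETH, 3-SAT has no algorithm whose running time is subexponential in the number of variables plus clauses [6].

**Theorem 4.5.** *Consider nondegenerate rational instances of (1.2).*

*(i) They can be solved exactly in $2^{O(S+e)}$ times polynomial time.*

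*(ii) Deciding whether the optimal value is nonnegative is NP-hard, even when $e=4$ and $S=O(m)$.*

*(iii) Under ETH, no algorithm decides this in $2^{o(S)}$ times polynomial time, even when $e=4$.*

*Proof:* Part (i) follows from Lemma 2.1 and Theorem 4.1. The instance of Section 4.2 has polynomial size, $e=4$, $m=\Theta(k+h)$ and $S=O(k+h)$. Lemma 4.4 therefore gives (ii) and (iii). □

**Remark.** With no clauses, the instance has $S\le20k+2$. By (4.3) and Lemma 4.2(iii), it satisfies

$$N(\Gamma_\tau)\ge2^k\qquad\text{for }1\le\tau\le1+4^{-k}/7, \tag{4.4}$$

because $(u_0+4)^2\le25$. So the exponential in Theorem 4.1 is necessary without any complexity assumption. By Theorem 3.2, such behavior requires exponentially many slopes when $L$ is polynomial in $S$.

## 5. How Long the Path Is for a Random Threshold

The interval in (4.4) is exponentially short. The following Crofton-type estimate shows that long paths are always confined to a small set of thresholds.

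**Theorem 5.1.** *In (1.2), suppose that $\zeta_1>0$ on $Z$, and let $R=\max_Z\zeta_1/\min_Z\zeta_1$. If $\tau$ is uniform on $[\tau_0,(1+\beta)\tau_0]$ with $0<\beta\le1$, then*

$$E\,N(\Gamma_\tau)\le1+6(S+1)\big(1+\beta^{-1/2}\log_2R\big).$$

*No bound polynomial in $S$ holds with $\beta^{-1/2}$ replaced by $\beta^{-\alpha}$ for a constant $\alpha<1/2$.*

*Proof:* Cover the range of $\zeta_1$ by at most $1+\beta^{-1/2}\log_2R$ intervals of the form $[t,(1+\sqrt\beta)t]$. Fix one of them, and scale the axes so that $t=\tau_0=1$.

In the coordinates $a=\zeta_1-1$ and $b=\zeta_1+\zeta_2-2$, we have

$$\zeta_1\zeta_2=1+b+ab-a^2 .$$

Over the chosen interval, all the curves lie in the box $[0,\sqrt\beta]\times[0,2\beta]$. In this box, the partial derivatives of $\zeta_1\zeta_2$ with respect to $a$ and $b$ are bounded in absolute value by $2\sqrt\beta$ and $2$, respectively.

A line avoiding the vertices meets at most $S+1$ edges. Integrate this bound over the lines $a=\text{const}$ and over the lines $b=\text{const}$. For the edges clipped to the box, we obtain

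$$\sum|\Delta a|\le(S+1)\sqrt\beta,\qquad \sum|\Delta b|\le2(S+1)\beta .$$

The total variation of $\zeta_1\zeta_2$ along these edges is therefore at most $6(S+1)\beta$. This variation is at least the integral, over $\tau\in[1,1+\beta]$, of the number of crossings in the interval. So each interval contains at most $6(S+1)$ crossings in expectation. The first claim follows by summation.

For the second claim, take $\beta=4^{-k}/7$ in (4.4). Then $R=5/3$ and $S=O(\log(1/\beta))$, while $N(\Gamma_\tau)\ge(7\beta)^{-1/2}$ for every $\tau$ in the interval. □
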